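# Scale Types of Excisive Hierarchical Clustering Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear scale preserving hierarchical clustering method commutes with changes of units. We ask which other transformations of the dissimilarities it can commute with, and we call the set of all of them its scale type. We determine every scale type of an admissible, linear scale preserving method on asymmetric networks, without assuming that the transformations are continuous or invertible. There are five families: ratio, periodic, power, interval, and ordinal. The first two have variants that also allow clipping from one side. Every type is attained by an excisive method, and we identify the types that are compatible with stability. Consequently, a method that commutes with $\log(1+z)$, or a stable method that commutes with squaring, commutes with every nondecreasing function. We also characterize the periodic and clipping symmetries in terms of representers.

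## I. Introduction

The dissimilarities given to a clustering method are seldom raw measurements. They may have been squared, shifted, rounded, or clipped, often for reasons unrelated to clustering. It therefore matters which of these operations can change the clusters.

Two extreme requirements have been studied. One is that the method commute with all monotone transformations [4], [5]. For asymmetric networks this holds for the methods that Mémoli and Pinto [6] obtain by applying a graph functor at each threshold. The other, imposed by Carlsson, Mémoli, Ribeiro, and Segarra [1] and developed in [2], is that the method commute with changes of units. These papers relate this requirement and excisiveness to a generative model based on representers, and [1] ends by proposing the study of nonlinear transformations.

Instead of prescribing the transformations, we fix the method and ask for all the transformations that it tolerates. After recalling the framework (Section II), we define scale types and list them (Section III). In Section IV we prove that the list is complete. In Section V we realize every type by an excisive method and relate types to representers. In particular, the method used in the experiment of [1] has a periodic type: it commutes with rounding to powers of 3, but not with squaring. In Section VI we determine the types of stable methods.

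The closest earlier results come from measurement theory and functional equations. Narens [7] and Alper [8] showed that a transitive group of increasing homeomorphisms of the line is conjugate to a group of affine maps if its elements are determined by their values at a fixed finite number of points. Luce and Narens [9] studied the resulting types for binary operations. Matkowski [10] considered homogeneous strict means of two variables that are twice differentiable and nondegenerate on the diagonal. He proved that only weighted power means commute with a nonconstant, nonlinear function that is continuous at a point. Finally, the monotone functions that commute with all increasing bijections are known to be the lattice polynomials [11].

The classifications in [7]–[10] do not cover clustering methods, which are typically neither smooth nor strictly monotone, and whose symmetries can be noninvertible and infinite dimensional. Our proof applies to any family of homogeneous monotone means in any number of variables. To our knowledge the result is new in that setting as well.

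## II. Preliminaries

A *network* $N=(X,A)$ is a finite set $X$ with a function $A:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A *method* $\mathcal H$ assigns to each network an ultrametric $u$ on $X$. The *clusters* at resolution $\delta$ are the classes of the relation $u(x,x')\le\delta$. A map $\phi:(X,A_X)\to(Y,A_Y)$ is *dissimilarity reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. We use the following conditions from [1], [3].

*(A1) Value.* On a two-node network with dissimilarities $\alpha$ and $\beta$, the output is $\max(\alpha,\beta)$.

*(A2) Transformation.* If $\phi$ is dissimilarity reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$.

*(P1) Excisiveness.* On the subnetwork induced by a cluster, the output is the restriction of $u$.

*(P2) Linear scale preservation.* For $\alpha>0$, the output on $(X,\alpha A)$ is $\alpha u$.

A method is *admissible* if it satisfies (A1) and (A2). Admissible methods agree with single linkage on symmetric networks [3]. *Nonreciprocal clustering* $\mathcal H^{\rm NR}$ takes as clusters at resolution $\delta$ the strong components of the digraph with arcs $\{A\le\delta\}$.

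A *representer* $\omega$ is a finite weakly connected digraph with positive weights $w$ on its arcs. The *expansion constant* of a map $\phi:\omega\to X$ is the maximum of $A(\phi(z),\phi(z'))/w(z,z')$ over these arcs. Given a collection $\Omega$ of representers, let $\lambda^\Omega(x,x')$ be the infimum of the expansion constants of the maps from its members whose image contains $x$ and $x'$. The method $\mathcal H^\Omega$ applies single linkage to $\lambda^\Omega$. It satisfies (A2), as one sees by composing maps. Unlike [1], we impose no uniform bound on the weights in $\Omega$.

The distance $d_{\mathcal N}$ between two networks is half the minimum, over correspondences $R\subseteq X\times Y$, of $\max_{(x,y),(x',y')\in R}|A_X(x,x')-A_Y(y,y')|$. A method is *stable* if it is Lipschitz for $d_{\mathcal N}$.

We use two facts from [1]. The method $\mathcal H^{\rm NR}$ is admissible, excisive, and stable. If $\Omega$ is finite and $\mathcal H^\Omega$ is admissible, then $\mathcal H^\Omega$ is excisive, linear scale preserving, and stable.

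## III. Scale Types

Let $\psi:(0,\infty)\to(0,\infty)$ be any function, extended by $\psi(0)=0$. We say that $\mathcal H$ *preserves* $\psi$ if, for every network $N=(X,A)$ with output $u$, the output on $\psi N:=(X,\psi\circ A)$ is $\psi\circ u$.

An admissible method preserves all constant functions. By (A1), every function that it preserves is nondecreasing. The *scale type* of $\mathcal H$ is the set of nonconstant functions that it preserves.

One might care only about the clusters, and not about the resolutions at which they form. This leads to the same notion.

**Proposition 1.** *Let $\mathcal H$ be admissible and let $\psi$ be strictly increasing. Then $\mathcal H$ preserves $\psi$ if and only if $N$ and $\psi N$ have the same collection of clusters for every $N$.*

*Proof.* Necessity is clear. For sufficiency, fix $x\ne x'$ in $N$ and set $c=u(x,x')$. Form $N^+$ by adding a node $p$ whose dissimilarity to and from $x$ is $c$. Give all other pairs involving $p$ a dissimilarity larger than $c$ and than every value of $A$.

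The inclusion $N\to N^+$ and the retraction $p\mapsto x$ are dissimilarity reducing, so the output on $X$ is unchanged. The output at $(x,p)$ is $c$: apply (A1) and (A2) to the inclusion of $\{x,p\}$ and to the map that collapses $X$ to $x$. The same statements hold for $\psi N^+$, with $\psi(c)$ in place of $c$.

In $N^+$, the smallest cluster containing $x,x'$ is also the smallest containing $x,p$. By hypothesis this remains true in $\psi N^+$. Hence the output of $\psi N$ at $(x,x')$ is $\psi(c)$. ∎

Consider the following classes of functions, in which $\alpha$ ranges over $(0,\infty)$.

| Class | Parameter | Members |
|---|---|---|
| Ratio $\mathsf L$ | none | $\alpha z$ |
| Periodic $\mathsf Q_q$ | $q>1$ | nondecreasing $\psi$ with $\psi(qz)=q\psi(z)$ |
| Power $\mathsf P_K$ | closed subgroup $K\ne\{1\}$ of $(0,\infty)$ | $\alpha z^\kappa$ with $\kappa\in K$ |
| Interval $\mathsf I_r$ | real $r\neq0$ | $\alpha(z^r+c)^{1/r}$ with $c\ge0$ |
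| Ordinal $\mathsf O$ | none | all nonconstant nondecreasing $\psi$ |

The group $K$ is either cyclic or all of $(0,\infty)$. For $\mathsf C=\mathsf L$ or $\mathsf Q_q$, define the *floored* and *capped* variants
$$\mathsf C^\vee=\{\max(\psi,c):\psi\in\mathsf C,\ 0\le c<\infty\},\qquad \mathsf C^\wedge=\{\min(\psi,c):\psi\in\mathsf C,\ 0<c\le\infty\}.$$

**Theorem 1.** *The scale type of an admissible, linear scale preserving method is one of*
$$\mathsf L,\ \ \mathsf L^\vee,\ \ \mathsf L^\wedge,\ \ \mathsf Q_q,\ \ \mathsf Q_q^\vee,\ \ \mathsf Q_q^\wedge,\ \ \mathsf P_K,\ \ \mathsf I_r,\ \ \mathsf O.$$

Many familiar transformations belong only to the last class, which gives a rigidity statement.

**Corollary 1.** *Suppose that an admissible, linear scale preserving method preserves $\log(1+z)$, or $1-e^{-z}$, or $\lceil z\rceil$, or some nonconstant function bounded away from $0$ and $\infty$. Then it preserves every nondecreasing function.*

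## IV. Classification

### A. Means and offsets

We pass to logarithms. Fix a node set and two distinct nodes $x,x'$. List the logarithms of the off-diagonal dissimilarities in a vector $a\in\mathbb R^m$, and set $F(a)=\log u(x,x')$. By admissibility and (P2),
$$F\text{ is nondecreasing},\qquad F(a+t\mathbf 1)=F(a)+t,\qquad F(0)=0. \tag{1}$$
We call any function satisfying (1) a *mean*. A mean is 1-Lipschitz for the maximum norm.

For the rest of this section, $\mathcal F$ is an arbitrary nonempty family of means. Let $\mathcal M$ be the set of nondecreasing $g:\mathbb R\to\mathbb R$ such that
$$F(g(a))=g(F(a))\quad\text{for all }F\in\mathcal F\text{ and all }a,$$
where $g$ acts coordinatewise. The dictionary with Section III is $g(y)=\log\psi(e^y)$. The set $\mathcal M$ contains the translations. It is closed under composition, pointwise limits, and inversion of its bijective members. We will use the *reflection* that replaces $F(a)$ by $-F(-a)$ and $g(y)$ by $-g(-y)$.

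By Rademacher's theorem, each $F$ is differentiable at almost every $a$. At such a *regular* point, put
$$p_i=\partial_iF(a),\qquad d_i=a_i-F(a).$$
Then $p_i\ge0$ and $\sum_ip_i=1$. Regularity and these numbers are unchanged when a multiple of $\mathbf 1$ is added to $a$. If $p_i>0$, we call the index $i$ and the offset $d_i$ *active*.

Let $\Delta$ be the smallest closed subset of $\mathbb R$ that contains the active offsets at almost every point, for each $F\in\mathcal F$. It exists because $\mathbb R$ is second countable, and it is nonempty. Restrictions on $\Delta$ produce symmetries.

**Lemma 1.**

*(a) If $\Delta\subseteq[0,\infty)$, then $\mathcal M$ contains every floor $y\mapsto\max(y,c)$.*

*(b) If $\Delta\subseteq h\mathbb Z$ with $h\ge0$, then $F(a)\in\{a_1,\dots,a_m\}+h\mathbb Z$ for all $F$ and $a$. Moreover, $\mathcal M$ contains every nondecreasing $g$ with $g(y+h)=g(y)+h$.*

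*Proof.* (a) On the open set $\{a_i<F(a)\}$ we have $\partial_iF=0$ almost everywhere, so $F$ is locally independent of $a_i$ there. Hence the continuous function $c\mapsto F(\max(a,c))$ is locally constant for $c<F(a)$. It therefore equals $F(a)$ for all $c\le F(a)$. For $c>F(a)$ it is at least $c$ by monotonicity, and at most $c$ by the Lipschitz bound.

(b) The first claim holds almost everywhere, and hence everywhere by continuity. For the second, suppose first that $g$ is a homeomorphism, and let $g_t=(1-t)\,\mathrm{id}+tg$. The function $t\mapsto g_t^{-1}(F(g_t(a)))$ is continuous on $[0,1]$ and takes values in the discrete set $\{a_1,\dots,a_m\}+h\mathbb Z$. It is thus constant, so $F(g(a))=g(F(a))$.

A general $g$ can be approximated by such homeomorphisms at the finitely many points $a_1,\dots,a_m,F(a)$: interpolate linearly and take a convex combination with the identity. The identity passes to the limit. ∎

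We next look at inputs with two values. A *profile* is a function $f(t)=F(t\mathbf 1_I)$, $t\ge0$, where $F\in\mathcal F$ and $I$ is a set of indices. Both $f(t)$ and $t-f(t)$ are nondecreasing and vanish at $0$. Every $g\in\mathcal M$ satisfies
$$g\big(y+f(y'-y)\big)=g(y)+f\big(g(y')-g(y)\big)\qquad(y\le y'). \tag{2}$$
A profile is *trivial* if $f(t)\equiv0$ or $f(t)\equiv t$. Since $f(t)/t$ is continuous, a nontrivial profile has $0<f(t)<t$ for some $t$. The next lemma is a version of the description of order invariant functions in [11].

**Lemma 2.** *The following are equivalent: (i) $\mathcal M$ contains all nondecreasing functions; (ii) every profile is trivial; (iii) $\Delta=\{0\}$.*

*Proof.* If $0<f(t)<t$, then an increasing $g$ that fixes $0$ and $t$ but moves $f(t)$ violates (2). So (i) implies (ii).

Assume (ii), and fix $F$ and $a$. Let $s$ be the maximum of $\min_{i\in I}a_i$ over the sets $I$ whose profile is the identity. For a maximizing $I$ and large $T$ we have $a\ge(s-T)\mathbf 1+T\mathbf 1_I$, so $F(a)\ge s$. The set $I'=\{i:a_i>s\}$ has profile zero, and $a\le s\mathbf 1+T\mathbf 1_{I'}$, so $F(a)\le s$. Thus $F$ is locally a coordinate function wherever the coordinates are distinct, which gives (iii).

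Finally, (iii) implies (i) by Lemma 1(b) with $h=0$. ∎

These conditions describe the type $\mathsf O$. *For the rest of the section we assume that they fail, and we fix a nontrivial profile $f$.*

### B. Floors and caps

Call $\Delta$ *two-sided* if it contains numbers of both signs, and *one-sided* otherwise.

**Lemma 3.** *Suppose that $\Delta\subseteq[0,\infty)$. There is $\ell>0$ such that every nonconstant $g\in\mathcal M$ has the form $\max(\tilde g,b)$, where $b\in[-\infty,\infty)$, $\tilde g\in\mathcal M$, and $\tilde g(y+\ell)=\tilde g(y)+\ell$.*

*Proof.* Apply (2) with $y=0$ and $y'=t$ to the floor at $s\in[0,t]$. This gives $f(t-s)=(f(t)-s)^+$. Choose $t_0$ with $0<f(t_0)<t_0$ and set $\ell=t_0-f(t_0)$. Comparing any $t$ with $t_0$ yields $f(t)=(t-\ell)^+$.

Now (2) reads $g(\max(y,y'-\ell))=\max(g(y),g(y')-\ell)$. Put $y'=w+\ell$ and let $y\to-\infty$. With $b=\inf g$, we obtain
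$$g(w)=\max\big(b,\ g(w+\ell)-\ell\big). \tag{3}$$
By iteration, $g(w)=\max(b,\,g(w+j\ell)-j\ell)$ for all $j\ge1$. Since $g$ is nonconstant, $g(w+j\ell)>b$ for large $j$. Then (3) shows that $g(w+j\ell)-j\ell$ is eventually constant in $j$. Its limit $\tilde g(w)$ has the required properties. ∎

If $\Delta$ is two-sided, let $\mathcal M_0$ consist of the nonconstant members of $\mathcal M$. If $\Delta$ is one-sided, let it consist of the members that are unbounded in both directions.

In the one-sided case, Lemmas 1(a) and 3, together with reflection, give two facts. All $g\in\mathcal M_0$ satisfy $g(y+\ell)=g(y)+\ell$. The nonconstant members of $\mathcal M$ are exactly the members of $\mathcal M_0$ and their floors if $\Delta\subseteq[0,\infty)$, or the members of $\mathcal M_0$ and their caps if $\Delta\subseteq(-\infty,0]$.

It remains to find $\mathcal M_0$. The main tool is a Harnack-type inequality that needs no regularity of $g$.

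**Lemma 4.** *Let $g\in\mathcal M$ have Stieltjes measure $\mu$, and let $i$ be active at a regular point. For every Borel set $B$,*
$$p_i\,\mu(B)\le\mu(B+d_i). \tag{4}$$

*Proof.* Translate the regular point $a$ so that $F(a)=0$. Let $\eta=F(a+\varepsilon e_i)=p_i\varepsilon+o(\varepsilon)$, where $\varepsilon>0$. Apply the commutation relation at $a+y\mathbf 1$ and at $a+y\mathbf 1+\varepsilon e_i$. The Lipschitz bound gives
$$g(y+\eta)-g(y)\le g(y+d_i+\varepsilon)-g(y+d_i)\quad\text{for all }y.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$ in the sense of distributions. ∎

For $g\in\mathcal M_0$, inequalities of the form (4) hold with shifts of both signs. They come from active offsets in the two-sided case, and from the periods $\pm\ell$ in the one-sided case.

We will combine this with the fact that *a closed subsemigroup of $\mathbb R$ containing numbers of both signs is a group*. Indeed, if its elements $s$ and $t$ have opposite signs, then $js+kt$ can be made arbitrarily close to $0$ with integers $j,k\ge1$, and $(j-1)s+kt$ approximates $-s$.

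### C. Selective families

Call $\mathcal F$ *selective* if every $F\in\mathcal F$ has exactly one active index at almost every point. Let $\Gamma$ be the closed additive group generated by $\Delta$. It is either $\mathbb R$ or $h\mathbb Z$ with $h>0$.

**Proposition 2.** *Let $\mathcal F$ be selective. If $\Gamma=\mathbb R$, then every member of $\mathcal M_0$ is affine. If $\Gamma=h\mathbb Z$, then $\mathcal M_0$ is the set of nondecreasing $g$ with $g(y+h)=g(y)+h$.*

*Proof.* Let $g\in\mathcal M_0$. The numbers $d$ such that $\mu(B)\le\mu(B+d)$ for all $B$ form a semigroup. It is closed, as one sees by testing against continuous functions of compact support. It contains $\Delta$, by (4) with $p_i=1$, and it contains numbers of both signs. It is therefore a group, and $\mu$ is invariant under $\Gamma$. If $\Gamma=\mathbb R$, then $\mu$ is a multiple of Lebesgue measure and $g$ is affine.

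Suppose that $\Gamma=h\mathbb Z$. Since $\mu$ is periodic and nonzero, $g(y)-\kappa y$ is bounded for some $\kappa>0$. For any $y_0$, the rounding map $\rho(y)=y_0+h\lfloor(y-y_0)/h\rfloor$ belongs to $\mathcal M$ by Lemma 1(b). Hence $g\circ\rho\in\mathcal M_0$, and its Stieltjes measure is $h$-periodic too. All its jumps are thus equal, and their common size must be $\kappa h$. Since $y_0$ is arbitrary,
$$g(y+h)=g(y)+\kappa h\quad\text{for all }y. \tag{5}$$
The $j$-th iterate of $g$ also lies in $\mathcal M_0$, so it satisfies (5) with its own asymptotic slope $\kappa^j$.

We show that $\kappa=1$. By Lemma 1(b), $f(t)\in\{0,t\}+h\mathbb Z$. Hence $f$ maps $h\mathbb N$ into $h\mathbb Z$, and $f(t)=\theta t$ on $[0,h]$ for some $\theta\in\{0,1\}$. Applying (2) to the iterates of $g$ gives
$$f(\kappa^jt)=\kappa^jf(t)\qquad(t\in h\mathbb N,\ j\ge1).$$
If $\kappa<1$, then taking $j$ large shows that $f(t)=\theta t$ on $h\mathbb N$. If $\kappa>1$, then $f(t)=\theta t$ at all the points $\kappa^jh$. In both cases $f(t)=\theta t$ for arbitrarily large $t$. Since $f(t)$ and $t-f(t)$ are nondecreasing, $f$ is trivial, a contradiction.

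The reverse inclusion is Lemma 1(b). ∎

### D. Nonselective families

Here we show that the reciprocal of the derivative of $g$ is a positive harmonic function of a random walk. Such functions are described by the following theorem.

**Deny's theorem** [12]. *Let $\nu$ be a finitely supported probability measure on $\mathbb R$ whose support generates a dense subgroup. Let $v\ge0$ be locally integrable, with $v(y)=\int v(y+s)\,d\nu(s)$ almost everywhere. Then $v$ is almost everywhere a nonnegative combination of the functions $e^{\lambda y}$, $\lambda\in\mathbb R$, for which $\int e^{\lambda s}d\nu(s)=1$.*

By strict convexity, the last equation has at most one root besides $\lambda=0$.

**Proposition 3.** *If $\mathcal F$ is not selective, then either every member of $\mathcal M_0$ is affine, or $\Delta$ is two-sided and, for some $r\ne0$,*
$$\mathcal M_0=\Big\{y\mapsto\tfrac1r\log(e^{ry}+c)+b\ :\ c\ge0,\ b\in\mathbb R\Big\}. \tag{6}$$

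*Proof.* There are $F\in\mathcal F$, an index $i$, and $p_0>0$ such that $p_0\le p_i\le1-p_0$ on a set of regular points of positive measure. By Fubini's theorem, this set contains a compact subset $E$, of positive length, of a line parallel to $e_i$. Along that line, $d_i$ is Lipschitz and nondecreasing, with derivative $1-p_i\ge p_0$ on $E$. Hence the compact set $J=d_i(E)$ has positive measure. Every $d\in J$ is an active offset with coefficient at least $p_0$.

**Claim.** *Every $g\in\mathcal M_0$ is locally Lipschitz, and $g'$ is locally essentially bounded away from zero.*

Averaging (4) over $d\in J$ gives, for compact $B$,
$$p_0|J|\,\mu(B)\le\int_J\mu(B+d)\,\mathrm dd\le|B|\,\mu(B+J).$$
So $\mu$ has a locally bounded density $g'$. Averaging the inequalities $p_0\,g'(y-d)\le g'(y)$ then gives
$$g'\ge\frac{p_0}{|J|}\,g'*\mathbf 1_J\quad\text{almost everywhere}.$$
The right side is continuous and not identically zero. Thus the open set $W$ of points near which $g'$ is essentially bounded away from zero is nonempty.

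The numbers $d$ with $W+d\subseteq W$ form a semigroup, which contains $J$ and numbers of both signs. Its closure is an uncountable closed group, so the semigroup is dense. Therefore $W=\mathbb R$, and the claim follows.

Put $v=1/g'$, and let $a$ be a regular point with $F(a)=0$. For almost every $y$, the function $g$ has a positive derivative at $y$ and at every $y+d_j$. For such $y$ let $w_j=v(y+d_j)$. Then
$$g(a+y\mathbf 1+\varepsilon w)=g(a+y\mathbf 1)+\varepsilon\mathbf 1+o(\varepsilon).$$
Apply $F$ to both sides. On the right, (1) and the Lipschitz bound give $g(y)+\varepsilon+o(\varepsilon)$. On the left, commutation gives $g\big(y+\varepsilon\sum_jp_jw_j+o(\varepsilon)\big)$. Comparing first-order terms, we get
$$v(y)=\sum_jp_j\,v(y+d_j)\quad\text{for almost every }y. \tag{7}$$
This argument does not require $F$ to be differentiable at $g(a+y\mathbf 1)$.

Choose two nonzero elements of $J$ with irrational ratio, and average the equations (7) for the corresponding regular points. The resulting measure $\nu$ satisfies the hypothesis of Deny's theorem and does not depend on $g$. Hence there is one $r\ne0$ such that every $g\in\mathcal M_0$ satisfies
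$$1/g'(y)=\alpha+\beta e^{-ry},\qquad\alpha,\beta\ge0, \tag{8}$$
with $\alpha$ and $\beta$ depending on $g$. If $\beta$ is always zero, all members of $\mathcal M_0$ are affine.

Otherwise, fix $g$ with $\beta>0$. Its derivative is not periodic, so $\Delta$ is two-sided. By reflection we may assume $r>0$. If $\alpha=0$, then $g$ grows exponentially and $g\circ g$ grows doubly exponentially, contrary to (8) for $g\circ g$. So $\alpha>0$, and
$$g(y)=\frac\kappa r\log(e^{ry}+c)+b,\qquad\kappa,c>0.$$

If $\mathcal M$ contains $y\mapsto\kappa'y$ with $\kappa'>0$, then (8) applied to $g(\kappa'y)$ forces $\kappa'=1$. On the other hand, $g(y+t)-\kappa t-b\to\kappa y$ as $t\to\infty$, so $\mathcal M$ contains $y\mapsto\kappa y$. Thus $\kappa=1$.

This applies to every nonaffine member of $\mathcal M_0$, and it shows that the affine members are translations. Composing $g$ with translations on both sides produces all values of $c>0$ and $b$. This proves (6). ∎

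*Proof of Theorem 1.* Let $\mathcal F$ be the family of means of the method. Lemma 2 accounts for $\mathsf O$. In all other cases, Propositions 2 and 3 show that $\mathcal M_0$ corresponds to $\mathsf Q_q$ with $q=e^h$, corresponds to $\mathsf I_r$, or consists of affine maps. In the last case the slopes form a closed subgroup of $(0,\infty)$, which gives $\mathsf L$ or $\mathsf P_K$.

If $\Delta$ is two-sided, this is the scale type. If $\Delta$ is one-sided, the relation $g(y+\ell)=g(y)+\ell$ leaves only $\mathsf L$ and $\mathsf Q_q$. By Section IV-B, the scale type is then the floored or the capped variant. ∎

## V. Realization and Representability

Theorem 1 does not use excisiveness. Imposing it does not shorten the list.

**Theorem 2.** *Every class in Theorem 1 is the scale type of an admissible, excisive, linear scale preserving method.*

*Proof.* Let $\sigma:(0,\infty)^2\to(0,\infty)$ be nondecreasing and homogeneous of degree one, with $\sigma(s,t)=s$ for $s\ge t$. Let $\mathcal H^\sigma$ apply $\mathcal H^{\rm NR}$ to the dissimilarities $\sigma(A(x,x'),A(x',x))$, where $\sigma(0,0)=0$. Conditions (A1), (A2), and (P2) are immediate. The reweighting commutes with restriction to subnetworks, so $\mathcal H^\sigma$ inherits excisiveness from $\mathcal H^{\rm NR}$.

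On a three-node network with dissimilarities $s$ clockwise and $t\ge s$ counterclockwise, the output is $\sigma(s,t)$. Moreover, $\mathcal H^{\rm NR}$ preserves every nondecreasing function. Hence $\mathcal H^\sigma$ preserves exactly the nondecreasing functions that commute with $\sigma$, and we can apply Section IV to this single mean. We take the following formulas for $s<t$.

| $\sigma(s,t)$ | Scale type |
|---|---|
| $s$ | $\mathsf O$ |
| $\max(s,t/q)$ | $\mathsf Q_q^\vee$ |
| $\min(t,qs)$ | $\mathsf Q_q^\wedge$ |
| $\min(\max(s,t/q),\,qs)$ | $\mathsf Q_q$ |
| $\min(\max(s,t/2),\,3s)$ | $\mathsf L$ |
| $((s^r+t^r)/2)^{1/r}$ | $\mathsf I_r$ |
| $\sqrt{st}$ | $\mathsf P_{(0,\infty)}$ |
| $s\exp f_\kappa(\log(t/s))$ | $\mathsf P_{\kappa^{\mathbb Z}}$ |

Here $\kappa>1$ and $f_\kappa(\tau)=\tau\big(\tfrac12+\varepsilon\sin(2\pi\log_\kappa\tau)\big)$, with $\varepsilon>0$ small enough that $0\le f_\kappa'\le1$.

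The first five means are selective. Their sets $e^\Delta$ are, respectively,
$$\{1\},\quad\{1,q\},\quad\{1,1/q\},\quad\{1,q,1/q\},\quad\{1,2,1/3\}.$$
Their types follow from Lemma 2, Section IV-B, and Proposition 2. In the fifth row, powers are excluded because a bounded nonzero profile cannot satisfy $f(\kappa\tau)=\kappa f(\tau)$ with $\kappa\ne1$.

The last three means have nontrivial profiles and commute with the stated classes. In the last row, $f_\kappa(\kappa'\tau)\equiv\kappa'f_\kappa(\tau)$ holds only for $\kappa'\in\kappa^{\mathbb Z}$. Theorem 1 leaves no larger possibility in these three cases.

For $\mathsf L^\vee$ and $\mathsf L^\wedge$ we use $\Omega=\{\omega_0,\omega\}$, where $\omega_0$ is the two-cycle with unit weights and $\omega$ has three nodes:

- For $\mathsf L^\vee$, the clockwise weights of $\omega$ are $1,1,1$ and the counterclockwise weights are $2,3,6$.
- For $\mathsf L^\wedge$, the clockwise weights are $1,\frac12,\frac13$ and there are no other arcs.

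A map onto a two-node network sends arcs of weight at most $1$ across in both directions. Its expansion constant is thus at least the larger of the two dissimilarities, and $\omega_0$ attains this value. So $\mathcal H^\Omega$ is admissible, and hence satisfies (P1) and (P2).

For finite $\Omega$, each mean is built by minima and maxima from finitely many functions $a_i-\log w$, where $w$ is a weight. The family is therefore selective, and $e^\Delta$ is contained in the set of weights.

In our two cases every weight occurs. To see this, consider networks close to $\omega$, with any missing dissimilarities close to $10$. The identity map has expansion constant close to $1$. Every other nonconstant map from $\omega$ or $\omega_0$ has expansion constant above $3/2$. So the output is the maximum of $A/w$ over the arcs of $\omega$, and each arc is the unique maximizer on some open set.

Thus $\Delta$ is one-sided, with the required sign. Since $\log2/\log3$ is irrational, $\Gamma=\mathbb R$. Proposition 2 and Section IV-B give the stated types. ∎

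The periodic and clipping symmetries correspond to simple conditions on representers.

**Proposition 4.** *Let $\mathcal H$ be admissible, excisive, and linear scale preserving. Then $\mathcal H$ preserves all members of $\mathsf Q_q$, $\mathsf L^\vee$, or $\mathsf L^\wedge$ if and only if $\mathcal H=\mathcal H^\Omega$ for some $\Omega$ whose weights lie in $q^{\mathbb Z}$, $[1,\infty)$, or $(0,1]$, respectively.*

*Proof.* For necessity we adapt the construction in [1, Theorem 2]. Let $\Omega_1$ consist of the networks with at least two nodes that form a single cluster at resolution $1$. By (A2) and (P2), every map from a member of $\Omega_1$ whose image contains $x,x'$ has expansion constant at least $u(x,x')$.

Conversely, let $\delta=u(x,x')>0$. The cluster of $x$ at resolution $\delta$, scaled by $1/\delta$, belongs to $\Omega_1$ by (P1) and (P2). Its inclusion has expansion constant $\delta$. So $\Omega_1$ represents $\mathcal H$. It still does if we enlarge the weights of its members while keeping them in $\Omega_1$.

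For the first two cases, apply $\psi(z)=q^{\lceil\log_qz\rceil}$ or $\psi(z)=\max(z,1)$ to each member. We have $\psi(z)\ge z$ and $\psi(1)=1$. Since $\mathcal H$ preserves $\psi$, the new representers stay in $\Omega_1$.

For the third case, replace all weights above $1$ by a large number $T$. The old and the new network agree after capping at some $c>1$ close to $1$. Since $\mathcal H$ preserves this cap, the new network lies in $\Omega_1$. As $T$ is arbitrary, these arcs may be deleted. The remaining digraph is weakly connected by (A1) and (A2).

For sufficiency, suppose first that the weights lie in $q^{\mathbb Z}$ and that $\psi\in\mathsf Q_q$. Then $\psi(z)/w=\psi(z/w)$. The positive expansion constants into a given network lie in finitely many cosets of $q^{\mathbb Z}$, so the positive infima defining $\lambda^\Omega$ are attained. Thus $\psi$ commutes with every step in the definition of $\mathcal H^\Omega$.

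If $w\ge1$, then $\max(z,c)/w\le\max(z/w,c)$. So the output on the floored network is at most $\max(u,c)$, and admissibility gives the reverse inequality. If $w\le1$, then $\min(z,c)/w\ge\min(z/w,c)$, and the argument is symmetric. ∎

**Example 1.** The experiment in [1] uses one triangular representer, with weights $1$ clockwise and $3$ counterclockwise. Its family of means is selective, with $e^\Delta\subseteq\{1,3\}$. On the triangle with dissimilarities $s\le t$ in the two directions, the output is $\max(s,t/3)$, so $\Delta\ne\{0\}$. The scale type is therefore exactly $\mathsf Q_3^\vee$.

The clusters are unchanged, for instance, by $z\mapsto z\exp(0.1\sin(2\pi\log_3z))$, but squaring can change them. Take the triangle with $s=1$ and $t=3$, and attach a node as in Proposition 1 with $c=3/2$. The triangle merges at resolution $1$, before the new node joins. After squaring, the new node joins its neighbor at $9/4$, before the triangle merges at $3$.

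## VI. Stability

Unlike excisiveness, stability does exclude some types.

**Theorem 3.** *No stable, admissible, linear scale preserving method has scale type $\mathsf P_K$, or $\mathsf I_r$ with $0<r<1$. Every other class in Theorem 1 is the scale type of a stable, admissible, excisive, linear scale preserving method.*

*Proof.* Suppose that $\mathcal H$ has Lipschitz constant $L$ and is not ordinal. Take a nontrivial profile $f$, arising from nodes $x,x'$ and a set $I$ of ordered pairs. For $0<s<1$, let $N_s$ have dissimilarity $1$ on $I$ and $s$ on the other pairs. Write $u_s$ for its output, and set
$$\chi(s)=u_s(x,x')=s\exp f(\log(1/s)).$$

We have $d_{\mathcal N}(N_s,N_{s'})\le|s-s'|/2$. By stability, $\chi(s)$ is within $L|s-s'|$ of some value of $u_{s'}$. As $s'\downarrow0$, the functions $u_{s'}$ decrease to a limit $u_0$, so $\chi(s)$ is within $Ls$ of a value of $u_0$. There are finitely many such values, and $\chi(s)\to\chi(0):=u_0(x,x')$. Hence
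$$\chi(s)-\chi(0)\le Ls\quad\text{for all small }s. \tag{9}$$

Suppose that the type is $\mathsf P_K$. Choose $\kappa>1$ in $K$ and $t_0$ with $\theta=f(t_0)/t_0\in(0,1)$. By (2), $f(\kappa^jt_0)=\theta\kappa^jt_0$. So $\chi(s)=s^{1-\theta}$ along a sequence tending to zero, which contradicts (9).

Suppose that the type is $\mathsf I_r$ with $0<r<1$. For $0\le\tau<1$, the preserved function $((1-\tau)z^r+\tau)^{1/r}$ fixes $1$ and multiplies $1-z^r$ by $1-\tau$. Hence $(1-\chi(s)^r)/(1-s^r)$ is a constant $\gamma$. Since $f$ is nontrivial, $0<\gamma<1$. Then $\chi(s)=(1-\gamma+\gamma s^r)^{1/r}$, and $\chi(s)-\chi(0)$ has order $s^r$. This again contradicts (9).

For the other types we use the methods of Theorem 2. The two with finitely many representers are stable. The method $\mathcal H^\sigma$ is stable whenever $\sigma$ is Lipschitz, because the reweighting is then Lipschitz for $d_{\mathcal N}$ and $\mathcal H^{\rm NR}$ is stable. This covers the first five rows of the table.

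For the power mean, $\partial\sigma/\partial s=\frac12(s/\sigma)^{r-1}$ and $(s/\sigma)^r\le2$, and likewise for $t$. These derivatives are bounded when $(r-1)/r\ge0$, that is, when $r\ge1$ or $r<0$. ∎

A nonlinear power belongs only to classes $\mathsf P_K$ and to $\mathsf O$. Together with Proposition 1, this gives the following.

**Corollary 2.** *Let $\mathcal H$ be stable, admissible, and linear scale preserving. If squaring the dissimilarities never changes its collection of clusters, then no strictly increasing transformation does.*

## VII. Conclusion

We determined all the sets of transformations that an admissible, linear scale preserving method can preserve, and we showed that each occurs for an excisive method. Beyond changes of units, a method that is not ordinal can tolerate only log-periodic distortions, clipping from one side, powers, or shifts of one fixed power of the dissimilarities. Only the first two of these can coexist. Stability rules out the powers, and also the shifts with exponent strictly between $0$ and $1$. The proof relies on (P2) throughout, and we leave open the classification for admissible methods without it.
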